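# Order-Optimal Dynamic Matching by Memoryless, Size-Oblivious Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dynamic matching, two groups of single integrators with sensing ranges $\delta_{\rm A}\ge\delta_{\rm B}$ move until every agent of the smaller group shares its position with a partner of its own. Watanabe, Sakurama, and Ahn proved convergence near nondegenerate matched states, with no uniform bound on the basin. We determine, up to constant factors, how far this guarantee can be improved by memoryless controllers that rest at matched states and do not know the group sizes. Let $\Delta$ be the initial bottleneck distance between the groups, and let at most $m$ agents start in any ball of radius $\delta_{\rm B}$.

First, we construct a Lipschitz controller that succeeds whenever $\Delta\le\delta_{\rm B}/(160m)$ and moves each agent by at most $7m\Delta$. In fixed dimension, it has speeds $O(\Delta)$ and an exponential rate of order $1/m$. Next, we show that every controller in the class has an unmatched equilibrium with $\Delta=4\delta_{\rm B}/(m-2)$, for $m\ge3$, any finite $\delta_{\rm A}$, and suitable group sizes. Lastly, in dimension at least two, we prove that the travel and the rate are order-optimal in the worst case over Filippov solutions. This bound holds even for centralized and discontinuous state feedback.

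## I. Introduction

A principal reason to use distributed control is scalability: a local rule should keep working as agents are added. Local attractiveness of a target set does not ensure this. The basin may shrink, and transients may grow, with the size or density of the system.

This study examines the issue for the dynamic matching problem of Watanabe, Sakurama, and Ahn [1], introduced in [2]. Two groups with different sensing ranges must pair up and meet, without communication or memory. Their controller solves an assignment problem in each maximal clique of a proximity graph, building on the clique-based approach of [3].

Theorem 4 of [1] gives exponential convergence near matched states, except where two agents of the larger group coincide or a distance between the groups equals a sensing range. The radius certified by its proof can be arbitrarily small. Theorem 5 of [1] treats ranges so large that the graph is complete. It is therefore natural to ask which uniform guarantees are possible with limited ranges, and whether the longer range improves them.

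We answer these questions in terms of the bottleneck distance $\Delta$ and the crowding $m$, which is the largest number of agents in a ball of radius $\delta_{\rm B}$. The contributions are the following.

(i) We construct a Lipschitz controller that matches every state with $\Delta\le\delta_{\rm B}/(160m)$, moving each agent by at most $7m\Delta$. No matched state is excluded, and the constants do not depend on the number of agents.

(ii) For controllers that rest at matched states and do not know the group sizes, the order $\delta_{\rm B}/m$ cannot be improved by any finite $\delta_{\rm A}$. Under uniform Lipschitz and exponential stability bounds, failure occurs on an open set.

(iii) Consider $N$ agents per group in dimension at least two. Suppose a state feedback makes each matched state stable and attracts all Filippov solutions starting with $\Delta\le\varepsilon$. Then its worst-case displacement is at least $N\varepsilon/\pi$, although a displacement of $\varepsilon/2$ would suffice for each individual state. Labels, a common frame, and unlimited sensing do not remove this factor of $N$.

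Bounds on completion time and distance are known for assigning robots to fixed targets [4], [5], and transport-based distribution matching has been studied recently [6]. These methods let agents store or exchange assignment information, which the model of [1] does not. To our knowledge, no bounds of the types (i)–(iii) were known for that model.

Several of our ideas have precedents. Attraction along unit vectors was used to merge points by Kovalev [7], and the growth of Lipschitz constants of such retractions was studied in [8]. The cost of requiring an optimization algorithm to be continuous was formalized in [9]. Our winding number is an elementary relative of the index that separates a shift from local rearrangements [10]. The classical obstruction to continuous global stabilization [11] does not apply here, because the matched states form a contractible set. The obstruction in (iii) is quantitative.

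Section II fixes notation, and Section III states the problem. Section IV presents the controller and the impossibility results. Section V concludes, and the longer proofs are in the Appendix.

## II. Preliminaries

### A. Notations and Definitions

We write $a_+=\max\{a,0\}$, and $\mathbb B(z,r)$ is the closed Euclidean ball with center $z$ and radius $r$. For $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, let $\|X\|_\infty=\max_i\|x_i\|$. Lipschitz constants refer to this norm. The set of injections from $\mathcal A$ to $\mathcal B$ is $\Pi(\mathcal A,\mathcal B)$. A maximum over the empty set is zero.

### B. Differential Inclusions

As in [1], a *solution* of $\dot X=f(X)$, with $f$ measurable and locally bounded, is a Filippov solution. It is an absolutely continuous curve satisfying, for almost all $t$,
$$
\dot X\in\mathcal K[f](X):=\bigcap_{\eta>0}\ \bigcap_{\mathcal Z\text{ null}}\overline{\rm co}\,\{f(Y):\|Y-X\|_\infty<\eta,\ Y\notin\mathcal Z\}.
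$$
For continuous $f$, these are the classical solutions. A point $Y$ is *stable* if each neighborhood of $Y$ contains all solutions starting sufficiently near $Y$. The only solution starting at a stable point is constant.

We use the following standard closure property [12, §7].

**Fact 1.** *Let $f$ be bounded and measurable. On a compact time interval, a uniform limit of solutions is a solution. So is a uniform limit of solutions of $\dot X=f^{\eta}(X)$ as $\eta\to0$, where $f^\eta$ is the convolution of $f$ with a smooth probability density supported within distance $\eta$ of the origin.*

## III. Problem Setting

### A. Target System

The agents $\mathcal N=\{1,\dots,n\}$ form two nonempty groups $\mathcal N_{\rm A}$ and $\mathcal N_{\rm B}$ and obey
$$
\dot x_i=f_i(X),\qquad x_i\in\mathbb R^d. \tag{1}
$$
An agent of group ${\rm K}\in\{{\rm A},{\rm B}\}$ has range $\delta_{\rm K}$, where $0<\delta_{\rm B}\le\delta_{\rm A}<\infty$. Its *view* consists of its own position and the positions and groups of the other agents in range, counted with multiplicity.

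Let $\mathcal N_{\rm mn}$ be the smaller (minority) group and $\mathcal N_{\rm mj}$ the other (majority) group. Either choice is allowed when the sizes are equal. We abbreviate $\Pi=\Pi(\mathcal N_{\rm mn},\mathcal N_{\rm mj})$.

### B. Control Objective

The target set of [1] is
$$
\mathcal T=\{X:\ \exists\alpha\in\Pi\ \text{ such that }\ x_i=x_{\alpha(i)}\ \ \forall i\in\mathcal N_{\rm mn}\}.
$$
A state is *attracted* if every solution from it exists for all $t\ge0$ and its distance to $\mathcal T$ tends to zero. We define the *bottleneck distance*, the *crowding*, and the *local cost* by
$$
\Delta(X)=\min_{\alpha\in\Pi}\max_{i\in\mathcal N_{\rm mn}}\|x_i-x_{\alpha(i)}\|,\qquad
m(X)=\max_{z\in\mathbb R^d}|\{i\in\mathcal N:x_i\in\mathbb B(z,\delta_{\rm B})\}|,
$$
$$
W(X)=\min_{\alpha\in\Pi}\max_{z\in\mathbb R^d}\sum_{i\in\mathcal N_{\rm mn}:\,x_i\in\mathbb B(z,\delta_{\rm B})}\|x_i-x_{\alpha(i)}\|.
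$$
Then $\mathcal T=\Delta^{-1}(0)$ and $\Delta(X)\le W(X)\le m(X)\Delta(X)$.

A controller, given for all group sizes, is called *size-oblivious* if it satisfies two conditions:

- **C1)** The input of an agent is a function of its group and its view, and this function is the same for all group sizes.
- **C2)** For all group sizes, $f(X)=0$ on $\mathcal T$.

The matching controller of [1] is of this kind, up to its unspecified choice among tied assignments.

**Problem 1.** Given a crowding bound $m$, find the largest bottleneck distance up to which a size-oblivious controller attracts all states, for all group sizes. Find also the least travel and the best convergence rate, relative to the input gain, that it can guarantee.

## IV. Main Result

### A. Controller Design

The controller never chooses a matching. If all agents head toward an uncovered minority agent, no distance increases, and some pair gets closer in *every* matching. We make this motion continuous and local. Put $R=\delta_{\rm B}/5$.

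First, we measure the mismatch in the window of radius $R$ around a point $q\in\mathbb R^d$. Let
$$
e_i(q)=(R-\|x_i-q\|)_+ .
$$
Consider an injection $\pi$ from a subset of $\mathcal N_{\rm K}$ into the other group. Charge $i\in\mathcal N_{\rm K}$ the cost $c_i=\|x_i-x_{\pi(i)}\|$ if $\pi(i)$ is defined, and $c_i=e_i(q)$ otherwise. Set
$$
D_{\rm K}(q)=\min_\pi\max_{i\in\mathcal N_{\rm K}}c_i,\qquad D(q)=\min\{D_{\rm A}(q),D_{\rm B}(q)\}. \tag{2}
$$
The empty map gives $D_{\rm K}(q)\le R$. An optimal $\alpha\in\Pi$ gives $D(q)\le\Delta(X)$.

Next, we locate uncovered agents. Let $r_{ik}$ be the $k$th smallest distance from agent $i$ to the members of its own group, itself included. Let $\bar r_{ik}$ be the $k$th smallest distance to the other group. Both are capped at $R$, and equal $R$ if the group has fewer than $k$ members. Define
$$
w_{ik}(q)=\min\{e_i(q),(\bar r_{ik}-3r_{ik})_+\},\qquad
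h_{ik}(x)=\frac{x_i-x}{\max\{\|x_i-x\|,\bar r_{ik}\}}, \tag{3}
$$
$$
g_{\rm K}(q,x)=\frac{\sum_{i\in\mathcal N_{\rm K}}\sum_{k\ge1}w_{ik}(q)h_{ik}(x)}{\sum_{i\in\mathcal N_{\rm K}}\sum_{k\ge1}w_{ik}(q)},\qquad g=g_{\rm A}+g_{\rm B}. \tag{4}
$$
Terms of zero weight are omitted, so the sums are finite. If all weights vanish, we set $g_{\rm K}=0$. Note that $\|g\|\le2$.

Finally, let $\chi(y)=\min\{1,(3-\|y\|/R)_+\}$, and let $\nu$ be Lebesgue measure normalized by $\nu(\mathbb B(0,R))=1$. The proposed controller is
$$
f_j(X)=\int_{\mathbb R^d}\chi(x_j-q)\,D(q)\,g(q,x_j)\,d\nu(q),\qquad j\in\mathcal N. \tag{5}
$$

**Lemma 1.** *The controller (5) is size-oblivious, uses only agents within distance $\delta_{\rm B}$, and is equivariant under isometries of $\mathbb R^d$. It satisfies*
$$
\|f(X)\|_\infty\le2\cdot3^d\,\Delta(X).
$$
*It is globally Lipschitz for each $n$. Among states of crowding at most $m$, it has a Lipschitz constant independent of the group sizes. If $D(q)>0$, the denominator in (4) is positive for both groups.*

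*Proof.* See Appendix A. ∎

The next lemma shows that an active window shortens every matching. Given $\alpha\in\Pi$ and $j\in\mathcal N_{\rm mn}$, write $\ell_j=\|x_j-x_{\alpha(j)}\|$ and
$$
\gamma_j(q)=-\frac1{\ell_j}\big\langle g(q,x_j)-g(q,x_{\alpha(j)}),\ x_j-x_{\alpha(j)}\big\rangle,
$$
with $\gamma_j(q)=0$ if $\ell_j=0$.

**Lemma 2.** *For all $q,x,x'$, we have $\langle g(q,x)-g(q,x'),x-x'\rangle\le0$. In particular, $\gamma_j(q)\ge0$. If $D(q)>0$, then for every $\alpha\in\Pi$,*
$$
\sum_{j\in\mathcal N_{\rm mn}:\ \|x_j-q\|\le4R/3}\gamma_j(q)\ \ge\ \frac12. \tag{6}
$$

*Proof.* The vector $-h_{ik}(x)$ is the projection of $(x-x_i)/\bar r_{ik}$ onto the unit ball. Projections onto convex sets are monotone, which gives the first claim. It also shows that each $h_{ik}$ contributes nonnegatively to each $\gamma_j$.

Let $D(q)>0$. By Lemma 1, the minority part of $g$ is a convex combination of fields $h_{ik}$ with $i\in\mathcal N_{\rm mn}$ and $w_{ik}(q)>0$. It suffices to prove (6) for one such field.

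Here $\|x_i-q\|<R$ and $r_{ik}<\bar r_{ik}/3\le R/3$. At least $k$ minority agents lie within $r_{ik}$ of $x_i$, whereas fewer than $k$ majority agents lie at distance less than $\bar r_{ik}$. Hence some $j\in\mathcal N_{\rm mn}$ satisfies
$$
\|y\|\le\bar r_{ik}/3,\qquad \|z\|\ge\bar r_{ik},\qquad\text{where } y=x_j-x_i,\quad z=x_{\alpha(j)}-x_i .
$$
This agent lies within $4R/3$ of $q$. The angle between $z$ and $z-y$ is at most $\arcsin(1/3)$, so its contribution is
$$
\Big\langle \frac z{\|z\|}-\frac y{\bar r_{ik}},\ \frac{z-y}{\|z-y\|}\Big\rangle\ge\frac{\sqrt8}{3}-\frac13>\frac12. \qquad ∎
$$

The cutoff $\chi$ can stretch pairs. When the local cost is small, the shortening in Lemma 2 outweighs this effect.

**Theorem 1.** *Consider (1) with (5), for any $d\ge1$ and any group sizes.*

*(a) If $W(X(0))\le\delta_{\rm B}/160$, then $X(t)$ converges to a point of $\mathcal T$, and every agent's path has length at most $7W(X(0))$.*

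*(b) If $m(X(0))\le m$ and $\Delta(X(0))\le\delta_{\rm B}/(160m)$, then (a) applies, every path has length at most $7m\Delta(X(0))$, and*
$$
\Delta(X(t))\le4\cdot2^{-t/T}\Delta(X(0)),\qquad T=2^{d+4}m.
$$

*Proof.* See Appendix B. ∎

Taking $m=n$ shows that the whole of $\mathcal T$ is locally exponentially attractive, including the states excluded in [1, Theorem 4].

### B. Limit on the Basin

The radius in Theorem 1(b) has the best possible order.

**Theorem 2.** *Let $d\ge1$ and $m\ge3$, and consider any size-oblivious controller.*

*(a) For all sufficiently large $N$, there is a state $X^\circ\notin\mathcal T$ with $N$ agents per group such that*
$$
f(X^\circ)=0,\qquad m(X^\circ)\le m,\qquad \Delta(X^\circ)=\frac{4\delta_{\rm B}}{m-2}.
$$

*(b) Assume also that there are positive constants $L,C,\lambda,\varepsilon_0$, independent of the group sizes, with two properties. The map $f$ is $L$-Lipschitz among states of crowding at most $m$. Solutions from such states with $\Delta(X(0))\le\varepsilon_0$ satisfy $\Delta(X(t))\le Ce^{-\lambda t}\Delta(X(0))$. Then, for all sufficiently large $N$, the state $X^\circ$ has a neighborhood in which no state is attracted.*

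*Proof.* Put $s=4\delta_{\rm B}/(m-2)$, and take $N\ge2$ with $Ns>2\delta_{\rm A}+s$. Mark sites $0,1,\dots,N$ on a line with spacing $s$. Place group A on sites $0,\dots,N-1$ and group B on sites $1,\dots,N$.

This state $X^\circ$ has $\Delta=s$. A ball of radius $\delta_{\rm B}$ contains at most $2\delta_{\rm B}/s+1=m/2$ sites, so the crowding is at most $m$.

For any agent $i$, one of the two end agents is out of its range. Deleting that end agent leaves the view of $i$ unchanged and produces a matched state. Thus C1 and C2 give $f_i(X^\circ)=0$, which proves (a). Part (b) is proved in Appendix C. ∎

By Lemma 1 and Theorem 1, the controller (5) itself satisfies the assumptions of (b).

### C. Limit on Travel and Rate

We now drop C1, so the feedback may use labels, group sizes, and the entire state. Let $d\ge2$, and identify the first two coordinates of $\mathbb R^d$ with $\mathbb C$.

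For $N\ge2$ and $\varepsilon>0$, put $\rho=N\varepsilon/\pi$. For $\theta\in[0,1]$, let $Y(\theta)$ be the planar state in which the $j$th agents of groups A and B are at
$$
\rho\,e^{2\pi\mathrm i(j+\theta)/N}\qquad\text{and}\qquad\rho\,e^{2\pi\mathrm ij/N},\qquad j=1,\dots,N, \tag{7}
$$
respectively. Write $\Gamma=\{Y(\theta):0\le\theta\le1\}$.

Pairing $j$ with $j$ for $\theta\le1/2$, and with $j+1$ modulo $N$ otherwise, shows that $\Delta\le\varepsilon$ on $\Gamma$. Both $Y(0)$ and $Y(1)$ are matched, but their matchings differ by a cyclic shift.

**Theorem 3.** *Let $d\ge2$, let each group have $N\ge2$ agents, and let $f$ be measurable and locally bounded. Assume that every point of $\mathcal T$ is stable and every state in $\Gamma$ is attracted. Then*
$$
\sup\ \|X(t)-X(0)\|_\infty\ \ge\ \frac{N\varepsilon}{\pi},
$$
*where the supremum is over $t\ge0$ and all solutions starting in $\Gamma$.*

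*Proof.* Suppose the supremum is $H<\rho$. The solutions from $\Gamma$ stay in the compact set $\mathcal C$ of states within $\|\cdot\|_\infty$-distance $H$ of $\Gamma$. Setting $f=0$ outside a bounded open neighborhood of $\mathcal C$ does not change these solutions. We use this bounded field when applying Fact 1.

Let $\xi_i\in\mathbb C$ be the planar projection of $x_i$. On the open set $\mathcal O=\{X:\xi_i\ne0\ \forall i\}$, which contains $\mathcal C$, define
$$
\Psi(X)=\prod_{i\in\mathcal N_{\rm A}}\xi_i\Big/\prod_{i\in\mathcal N_{\rm B}}\xi_i\ \in\ \mathbb C\setminus\{0\}.
$$
Then $\Psi=1$ on $\mathcal T\cap\mathcal O$, whereas $\Psi(Y(\theta))=e^{2\pi\mathrm i\theta}$. Let $\mathcal O_+=\{X\in\mathcal O:\operatorname{Re}\Psi(X)>0\}$.

By stability, there is an open set $\mathcal O_1\supset\mathcal T\cap\mathcal C$ from which all solutions of the original system remain in $\mathcal O_+$. Every solution from $\Gamma$ enters $\mathcal O_1$. By Fact 1 and the Arzelà–Ascoli theorem, these solutions form a compact set under locally uniform convergence. Hence they all enter $\mathcal O_1$ by a common time $T>0$, and so satisfy $X(T)\in\mathcal O_+$. The solutions from $Y(0)$ and $Y(1)$ are constant.

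Let $X^\eta(\theta,t)$ solve $\dot X=f^\eta(X)$ from $Y(\theta)$. It is continuous on $[0,1]\times[0,T]$. We claim that, for small $\eta$,

- $X^\eta(\theta,t)\in\mathcal O$ on the whole rectangle;
- $X^\eta(\theta,t)\in\mathcal O_+$ on the three sides $\theta=0$, $\theta=1$, and $t=T$.

Otherwise, one of these conditions fails at points $(\theta_k,t_k)$ along a sequence $\eta_k\to0$. Pass to a subsequence on which the points converge and the curves $X^{\eta_k}(\theta_k,\cdot)$ converge uniformly. By Fact 1, the limit is a solution from $\Gamma$. Since $\mathcal O$ and $\mathcal O_+$ are open, it violates the same condition, contrary to what we have shown.

Thus $\Psi\circ X^\eta$ maps the rectangle continuously into $\mathbb C\setminus\{0\}$, so its boundary loop has winding number zero. However, the side $t=0$ winds once around the origin, and the other three sides stay in the right half-plane. This is a contradiction. ∎

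**Corollary 1.** *Let $d\ge2$, let each group have $N\ge2$ agents, and let $f$ be measurable and locally bounded.*

*(a) Suppose that, for some $\varepsilon>0$, all states with $\Delta\le\varepsilon$ are attracted and their solutions satisfy $\|X(t)-X(0)\|_\infty\le\kappa\Delta(X(0))$. Then $\kappa\ge N/\pi$.*

*(b) Suppose that $\|f\|_\infty\le G\Delta$. Suppose also that, for some $\varepsilon,\lambda>0$, all solutions with $\Delta(X(0))\le\varepsilon$ satisfy $\Delta(X(t))\le Ce^{-\lambda t}\Delta(X(0))$. Then $GC/\lambda\ge N/\pi$.*

*(c) Let $c>1$, and let $N$ be sufficiently large in terms of $c$. If every point of $\mathcal T$ is stable and all states with $W\le c\,\delta_{\rm B}$ are attracted, then the worst-case displacement from these states is at least $(c-1)N\delta_{\rm B}/(2\pi)$.*

*Proof.* In (a), the displacement bound makes every point of $\mathcal T$ stable. Theorem 3 then gives $\kappa\varepsilon\ge N\varepsilon/\pi$.

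In (b), continuity of $\Delta$ gives $\|\dot X\|_\infty\le G\Delta(X)$ along Filippov solutions. Integration yields the hypothesis of (a) with $\kappa=GC/\lambda$.

For (c), take $\varepsilon=(c-1)\delta_{\rm B}/2$ in (7). When $\rho>\delta_{\rm B}$, a ball of radius $\delta_{\rm B}$ meets the circle in an arc of length at most $2\rho\arcsin(\delta_{\rm B}/\rho)$. The agents of one group are spaced $2\varepsilon$ apart along the circle. Hence, on $\Gamma$,
$$
W\le\rho\arcsin(\delta_{\rm B}/\rho)+\varepsilon .
$$
As $N\to\infty$, the right side tends to $\delta_{\rm B}+\varepsilon<c\,\delta_{\rm B}$. Theorem 3 therefore applies. ∎

### D. Solution to Problem 1

Let $d\ge2$ and $m\ge4$. A system with $N=\lfloor m/2\rfloor$ agents per group always has crowding at most $m$. The preceding results thus solve Problem 1 up to constant factors.

| Quantity | Achieved by (5) | Limit | Limit applies to |
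|---|---|---|---|
| Basin radius in $\Delta$ | $\delta_{\rm B}/(160m)$ | at most $4\delta_{\rm B}/(m-2)$ | size-oblivious controllers |
| Travel divided by initial $\Delta$ | $7m$ | at least $\lfloor m/2\rfloor/\pi$ | measurable, locally bounded feedback |
| Normalized time constant $GC/\lambda$ | $185\cdot6^d\,m$ | at least $\lfloor m/2\rfloor/\pi$ | measurable, locally bounded feedback |

Theorem 1(a) and Corollary 1(c) also exhibit a threshold in the local cost. Up to $\delta_{\rm B}/160$, a local rule has travel bounded independently of $N$. At any fixed level above $\delta_{\rm B}$, even a centralized stabilizing feedback has worst-case travel growing at least linearly in $N$.

**Remark 1.** The controller (5) uses no unidirectional edges, so these edges cannot improve any order in the table. This concerns guarantees that are uniform in the group sizes. For a fixed number of agents or typical initial states, the longer range can still help, as the experiments in [1] indicate.

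**Remark 2.** Theorem 3 is a worst-case statement. For discontinuous feedback, it does not assert that the costly initial states have positive measure. It also does not cover protocols that break ties using discrete memory.

## V. Conclusions

We determined the best uniform guarantees for size-oblivious dynamic matching, up to constant factors. At crowding $m$, the basin radius has order $\delta_{\rm B}/m$. In each fixed dimension $d\ge2$, the travel ratio and the normalized time constant have order $m$. One Lipschitz controller attains all three orders.

We have not optimized the constants, and our bound on the Lipschitz constant grows rapidly with $m$. Our results also leave open whether agents that know the group sizes can attract every state in a larger basin. By Corollary 1(c), any stabilizing feedback that does so at a fixed level of $W$ above $\delta_{\rm B}$ must allow travel proportional to the number of agents when $d\ge2$.

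## Appendix

### A. Proof of Lemma 1

*Locality and gain.* In (2), an agent outside the open window has $e_i(q)=0$ and can be left unassigned at no cost. Assigning an inside agent $i$ to an outside agent costs at least $e_i(q)$. Thus $D(q)$ depends only on agents within $R$ of $q$.

A nonzero term of (4) has $\|x_i-q\|<R$ and depends only on agents within $R$ of $x_i$. Only points with $\|q-x_j\|<3R$ contribute to (5). Hence $f_j$ depends only on agents within $5R=\delta_{\rm B}$ of $x_j$, which gives C1. Equivariance is immediate from the definitions.

Since $D\le\Delta$, $\|g\|\le2$, and $\nu(\mathbb B(x_j,3R))=3^d$, we obtain the stated input bound. This also gives C2.

*Denominators.* Let $S_{\rm K}(q)$ be the denominator in (4). We claim that
$$
S_{\rm K}(q)\ge4^{-n^2}D_{\rm K}(q). \tag{8}
$$
Assume $D_{\rm K}(q)>0$. There are fewer than $n^2$ pairwise distances. Hence, for some $r=4^{-a}D_{\rm K}(q)$ with $a\in\{1,\dots,n^2\}$, none lies in $(r,4r]$. The relation $\|x_i-x_j\|\le r$ is then an equivalence relation, and distinct classes are more than $4r$ apart.

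Some class must have more members of group K than of the other group, and also contain an agent $i\in\mathcal N_{\rm K}$ with $e_i(q)>r$. Otherwise, in each class, the members of group K could all be assigned within the class or all be left unassigned, at cost at most $r<D_{\rm K}(q)$.

Let $k$ be the number of members of group K in this class. Then $r_{ik}\le r$ and $\bar r_{ik}\ge\min\{R,4r\}=4r$. Thus $w_{ik}(q)\ge r$, proving (8).

*Lipschitz continuity.* Suppose $a,S\ge0$ and a vector $U$ are Lipschitz functions with $a\le cS$ and $\|U\|\le S$. Then $aU/S$, defined as zero where $S=0$, is Lipschitz. Indeed, its values at any two points satisfy
$$
\Big\|\frac{aU}S-\frac{a'U'}{S'}\Big\|\le|a-a'|+c\big(\|U-U'\|+|S-S'|\big). \tag{9}
$$

The functions $D$, $w_{ik}$, and $\bar r_{ik}$ are Lipschitz in $X$, uniformly in $q$. Apply (9) with
$$
a=w_{ik},\qquad U=x_i-x_j,\qquad S=\max\{\|U\|,\bar r_{ik}\},\qquad c=1.
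$$
It follows that $w_{ik}h_{ik}(x_j)$ is Lipschitz. Apply (9) again to the numerator and denominator of (4), with $a=D$ and $c=4^{n^2}$. This shows that $Dg_{\rm K}$ is Lipschitz, uniformly in $q$.

The function $Dg$ is bounded, and $\chi$ is Lipschitz with compact support. Therefore (5) is globally Lipschitz.

Finally, for two states of crowding at most $m$, at most $2m$ agents are within $\delta_{\rm B}$ of agent $j$ in either state. Deleting all other agents changes neither value of (5). So the Lipschitz constant can be bounded using $n\le2m$. ∎

### B. Proof of Theorem 1

By Lemma 1, the solution is unique and exists for all time. Define
$$
p_j=\int_{\mathbb B(x_j,3R)}D(q)\,d\nu(q),\qquad P_j(t)=\int_0^tp_j\,dt'.
$$
Then $\|\dot x_j\|\le2p_j$.

*Step 1: Evolution of distances.* For any agents $j,l$,
$$
\dot x_j-\dot x_l=\int D(q)\Big[\chi(x_j-q)\big(g(q,x_j)-g(q,x_l)\big)+\big(\chi(x_j-q)-\chi(x_l-q)\big)g(q,x_l)\Big]d\nu(q).
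$$
The function $\chi$ is $1/R$-Lipschitz and vanishes outside $\mathbb B(0,3R)$. Hence the second part of the integral has norm at most $2(p_j+p_l)\|x_j-x_l\|/R$. By Lemma 2, for almost all $t$,
$$
\frac d{dt}\|x_j-x_l\|\le\frac{2(p_j+p_l)}R\|x_j-x_l\|. \tag{10}
$$
For a pair of any fixed $\alpha\in\Pi$, keeping the first part gives
$$
\dot\ell_j\le-\sigma_j+\frac{2(p_j+p_{\alpha(j)})}R\ell_j,\qquad
\sigma_j:=\int\chi(x_j-q)D(q)\gamma_j(q)\,d\nu(q)\ge0. \tag{11}
$$
Both inequalities also hold almost everywhere on the set of times where the distance is zero, since its derivative vanishes almost everywhere there.

*Step 2: Bound on travel.* Let $\tau\in(0,\infty]$ be the first time at which $\max_jP_j=R/8$. Before $\tau$, every path has length at most $R/4$, and the coefficients in (10) and (11) have integral at most $1/2$.

Let $t_0\le t<\tau$. Apply Grönwall's inequality to (10), and to $\ell_j+\int_{t_0}^t\sigma_j$ using (11). This gives
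$$
\|x_j(t)-x_l(t)\|\le\sqrt e\,\|x_j(t_0)-x_l(t_0)\|,\qquad
\int_{t_0}^t\sigma_j\,dt'\le\sqrt e\,\ell_j(t_0). \tag{12}
$$

For an agent $l$, put
$$
\mathcal J_l=\{j\in\mathcal N_{\rm mn}:\|x_j(0)-x_l(0)\|\le5R\}.
$$
Suppose $\|q-x_l(t)\|\le3R$ and $j$ occurs in the sum (6) at time $t$. Then $\chi(x_j(t)-q)=1$. Moreover, $j\in\mathcal J_l$, because $3R+4R/3+2(R/4)<5R$.

Multiplying (6) by $D(q)$ and integrating over $\mathbb B(x_l(t),3R)$ therefore yields $p_l\le2\sum_{j\in\mathcal J_l}\sigma_j$. By (12), for every $\alpha\in\Pi$,
$$
\int_{t_0}^tp_l\,dt'\le2\sqrt e\sum_{j\in\mathcal J_l}\ell_j(t_0). \tag{13}
$$

Take $t_0=0$ and an $\alpha$ attaining $W_0=W(X(0))\le R/32$. Then $P_l(t)\le2\sqrt e\,W_0<R/8$ for all $l$ and $t<\tau$. By continuity, $\tau=\infty$. Thus (12) and (13) hold at all times, and every path has length at most $4\sqrt e\,W_0\le7W_0$. In particular, $X(t)$ has a limit $X^\infty$.

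*Step 3: The limit is matched.* Each $p_l$ is integrable in time and is a continuous function of the state. Hence it vanishes at $X^\infty$. Since $D$ is continuous in $q$, the limit state satisfies
$$
D(x_l^\infty)=0\qquad\text{for all } l. \tag{14}
$$

Suppose $X^\infty\notin\mathcal T$. Then some point $y=x_l^\infty$ holds more minority agents than majority agents. Using the matching of Step 2, draw an arc from $x_j^\infty$ to $x^\infty_{\alpha(j)}$ for each $j\in\mathcal N_{\rm mn}$.

At each point, the out-degree equals the number of minority agents, and the in-degree is at most the number of majority agents. Follow unused arcs from $y$ for as long as possible. This trail ends at a point $y'$ whose in-degree exceeds its out-degree. So $y'$ holds more majority agents than minority agents.

Every arc starting within $R$ of $y$ has its index in $\mathcal J_l$. By (12), these arcs have total length at most $\sqrt e\,W_0<R$. Thus the trail cannot leave the open ball of radius $R$ around $y$.

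Each group therefore has a surplus at a point of this open window. It follows that $D_{\rm A}(y)>0$ and $D_{\rm B}(y)>0$, contradicting (14). This proves (a).

*Step 4: Exponential rate.* Under the hypotheses of (b), we have $W_0\le m\Delta(X(0))\le R/32$. So (a) applies and gives the path bound. Write $\Delta(t)=\Delta(X(t))$. By (12),
$$
\Delta(t)\le2\Delta(t_0)\qquad\text{for } t\ge t_0. \tag{15}
$$
Fix $t_0$, and set $\bar\Delta=\Delta(t_0)$ and $t_1=t_0+T$. We show that $\Delta(t_1)\le\bar\Delta/2$.

Let $\alpha$ now attain $\bar\Delta$ at time $t_0$. Join two agents if their distance at time $t_1$ is at most $2\bar\Delta$. Let $\mathcal Q$ be a component of this graph. By (12), $\alpha$ maps $\mathcal Q\cap\mathcal N_{\rm mn}$ into $\mathcal Q\cap\mathcal N_{\rm mj}$.

Choose $l\in\mathcal Q$ and put $z=x_l(t_1)$. By (15), $2m\bar\Delta\le R/8$. A simple path from $l$ with $m+1$ vertices would lie within $R/8$ of $z$ at time $t_1$. Its agents would then have started within $3R/8$ of $z$, contradicting the crowding bound. Hence $\mathcal Q$ lies within $R/8$ of $z$ at time $t_1$, and within $3R/8$ of $z$ at all times.

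The ball $\mathbb B(z,R/2)$ has $\nu$-measure $2^{-d}$ and is always contained in $\mathbb B(x_l(t),3R)$. Since $|\mathcal J_l|\le m$, (13) gives
$$
\int_{t_0}^{t_1}\int_{\mathbb B(z,R/2)}D(q)\,d\nu(q)\,dt\le4m\bar\Delta .
$$
Thus, at some time $t\in[t_0,t_1]$ and some $q\in\mathbb B(z,R/2)$,
$$
D(q)\le\frac{2^d\cdot4m\bar\Delta}T=\frac{\bar\Delta}4 .
$$
At this time, every $i\in\mathcal Q$ has $e_i(q)\ge R/8>\bar\Delta/4$. Therefore, for one of the groups K, an optimal $\pi$ in (2) assigns every member of $\mathcal Q\cap\mathcal N_{\rm K}$ a partner within $\bar\Delta/4$. By (12), these pairs have length at most $\bar\Delta/2$ at time $t_1$. In particular, the partners belong to $\mathcal Q$.

If K is the minority, $\pi$ matches all minority agents of $\mathcal Q$. If K is the majority, the injections $\pi$ and $\alpha$ show that the two groups have equally many members in $\mathcal Q$. Then $\pi$ is a bijection between them, and its inverse is the required matching.

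Combining the components gives $\Delta(t_1)\le\bar\Delta/2$. Iteration and (15) yield
$$
\Delta(t)\le2\cdot2^{-\lfloor t/T\rfloor}\Delta(0)\le4\cdot2^{-t/T}\Delta(0). \qquad ∎
$$

### C. Proof of Theorem 2(b)

Consider the chain from part (a), together with the two truncated chains obtained by deleting one end agent. Call a state of any of these systems *regular* if every agent is at distance less than $s/8$ from its site.

In a regular state, a ball of radius $\delta_{\rm B}$ contains agents from at most $\lfloor2\delta_{\rm B}/s+1/4\rfloor+1\le m/2$ sites. So the crowding is at most $m$.

Let $\mu$ be the largest distance between two agents belonging to the same site. A regular truncated chain has $\Delta=\mu$, while a regular full chain has $\Delta\ge3s/4$. It therefore suffices to show that the full chain stays regular forever.

The deletion argument of (a) shows that $f=0$ at every regular state with $\mu=0$, in all three systems. Moving each paired A agent onto its mate and using the Lipschitz bound gives $\|f\|_\infty\le L\mu$. Hence $\dot\mu\le2L\mu$ while the state is regular.

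Choose $T>0$ with $Ce^{-\lambda T}\le1/4$. Starting from $\mu=\mu_0$, each agent moves at most $\mu_0e^{2LT}$ during $[0,T]$, as long as regularity holds.

Let $X(t)$ be a solution of the full chain with $\mu_0\le\varepsilon_0$. Let $Z(t)$ start from $X(0)$ with the right end agent deleted. Suppose both solutions are regular on $[0,T]$. Put $b=\delta_{\rm A}+s$, and let $E_k(t)$ be the maximum of $\|x_i(t)-z_i(t)\|$ over agents whose sites are more than $kb$ from the right end.

We have $E_0\le2\mu_0e^{2LT}$. In a regular state, an agent senses only agents whose sites are less than $b$ from its own. Thus C1 and the Lipschitz bound give $E_k(t)\le L\int_0^tE_{k-1}\,dt'$ for $k\ge1$. It follows that
$$
E_k(T)\le2\mu_0e^{2LT}\frac{(LT)^k}{k!}.
$$
Fix $k$, independently of $N$ and $\mu_0$, so that the right side is at most $\mu_0/8$. Take $N$ with $Ns/2>kb$.

The exponential bound gives $\mu(Z(T))\le\mu_0/4$. Hence all pairs in the left half of $X(T)$, including the midpoint, have length at most $\mu_0/4+2(\mu_0/8)=\mu_0/2$. Deleting the left end instead gives the same bound in the right half. Thus $\mu(X(T))\le\mu_0/2$.

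Finally, let $\|X(0)-X^\circ\|_\infty<\eta$, where $2\eta\le\varepsilon_0$ and $\eta(1+4e^{2LT})<s/8$. Repeat the argument on successive intervals of length $T$, restarting the truncated systems from the current state each time. On the $j$th interval, $j=0,1,\dots$, each agent in each system moves at most $2^{1-j}\eta e^{2LT}$.

These bounds sum to $4\eta e^{2LT}$. By induction, all the solutions used remain regular. Therefore $\Delta(X(t))\ge3s/4$ for all $t$, and $X(0)$ is not attracted. ∎
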